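# The Convergence of Constraint Demotion: A Short Proof by Domination Chains

Claude

*Autonomous unpublished manuscript*

A learner in Optimality Theory (Prince & Smolensky 1993) knows the constraints and must discover their ranking. Tesar & Smolensky 1993 (henceforth 'T&S') propose Constraint Demotion ('CD') for this task. Their main theorem, T&S (30), concerns a language generated by a total ranking of $N$ constraints, and a learner who begins with every constraint in the top stratum. Given sufficient error-free data, this learner converges after at most $N(N-1)/2$ informative examples. Its limit is the *target*: the correct hierarchy in which all the constraints are simultaneously as high as possible.

The proof sketched in T&S, and developed in Tesar & Smolensky 1998, has four stages. It establishes that the target exists, shows that no constraint drops below its place in the target, shows that each informative example reduces a distance to the target, and bounds the initial distance. Later analyses include Boersma 2009 and Magri 2012. The shortest argument known to me, as presented by Magri, compares the learner with one correct total ranking. This gives the bound, but does not by itself supply the target or identify the limit.

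The proof offered here obtains the whole theorem from one lemma. Starting at any constraint, we repeatedly ask which example put it in its present stratum, and the answers lead along a domination chain to the top. The chain gives the bound, the existence of the target and the identity of the limit together. There is no preliminary construction of the target, no distance, and no invariant to re-establish after each demotion. Domination chains are the informal motivation in T&S §3.4, and the contribution here is to make them carry the entire proof.

In §1 we fix the definitions, and in §2 we recall the algorithm, first by example. The proof is in §3, to which readers who know CD may turn directly. In §4 we consider ties, inconsistent data and the relation to earlier proofs. The Appendix checks that two definitions of a correct hierarchy agree.

## 1. The Ranking Problem

### 1.1 Constraints and Marks

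Each input has a set of candidate outputs, and each of $N$ constraints assigns every candidate a finite number of violations. A total ranking compares two candidates on the highest constraint that distinguishes them, and prefers the one with fewer violations. A candidate is *optimal* if no competitor is preferred to it. Throughout, $L$ is the language of optimal candidates of a total ranking $R$.

**(1) Def.** A *pair of $L$* compares an optimal candidate *opt* with a non-optimal competitor *sub-opt*. Its *loser marks* are the constraints violated more by *sub-opt*. Its *winner marks* are the constraints violated more by *opt*.

These two disjoint sets are what remains after T&S's Mark Cancellation, and we identify a pair with them. Since $R$ prefers *opt*, every pair of $L$ has a loser mark.

### 1.2 Hierarchies and the Target

**(2) Def.** A *hierarchy* divides the constraints into non-empty strata, numbered $0,1,2,\dots$ from the top. A constraint's stratum number is its *offset*. $C$ *dominates* $C'$, written $C\gg C'$, if $C$ has the smaller offset. $H_0$ is the hierarchy with a single stratum.

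**(3) Def.** A hierarchy *satisfies* a pair if some loser mark dominates all the winner marks. It *generates* $L$ if it satisfies every pair of $L$.

This is the criterion of correctness used in T&S §A.2. In particular, $R$ generates $L$ in this sense.

**(4) Def.** $H$ *h-dominates* $G$ if no constraint has a greater offset in $H$ than in $G$. A *target* for $L$ is a hierarchy that generates $L$ and h-dominates every hierarchy generating $L$.

We do not assume that a target exists.

## 2. The Constraint Demotion Algorithms

### 2.1 An Example: CV Syllables

In T&S's language $L_1$, the input /VCVC/ yields the following two pairs, among others.

**(5) Two Pairs of $L_1$**

| | loser marks | winner marks |
|---|---|---|
| $p$ | Parse | Fill-Ons |
| $q$ | Ons, −Cod | Parse, Fill-Ons |

Starting from $H_0$, pair $p$ sends Fill-Ons to stratum 1. Pair $q$ then sends Parse to stratum 1, and a second presentation of $p$ sends Fill-Ons to stratum 2:

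> {Ons, −Cod, Fill-Nuc} ≫ {Parse} ≫ {Fill-Ons}

Now let $G$ be any hierarchy generating $L_1$. Fill-Ons owes its place to $p$, whose loser mark Parse must dominate it in $G$. Parse owes its place to $q$, so one of Ons and −Cod must dominate it in $G$. Which one does so may depend on $G$. In either case, $G$ contains a chain that ends at Fill-Ons and meets all three of the learner's strata.

### 2.2 General Statement

**(6) Core CD.** Given a hierarchy and a finite table of pairs, pass through the table repeatedly until a whole pass changes nothing. For each pair:

- a. Find the smallest stratum number $j$ among its loser marks.
- b. Move each winner mark that lies in strata $0,\dots,j$ to stratum $j+1$, creating that stratum if necessary.

Each move of one constraint is a *demotion*. For definiteness, strata keep their numbers even if one is vacated. We will see in (11) that this never happens, so deleting vacated strata would give the same algorithm.

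**(7) Versions of CD.** All three begin at $H_0$.

- a. *Batch CD* calls Core CD once, on a table containing all the data.
- b. *On-Line CD* calls it on one pair after another.
- c. *I/O CD* calls it on one table after another, each comparing a single optimal form with some of its competitors.

The proof uses three properties of the demotion rule, all immediate from (6).

**(8) Observations.**

- a. Constraints never move up.
- b. When a pair sends a constraint to stratum $k$, all its loser marks have stratum numbers at least $k-1$.
- c. A pair causes a demotion exactly when the current hierarchy fails to satisfy it.

A learner shown only pairs that it already satisfies will never move. Any claim of convergence therefore presupposes enough data, a condition that T&S (30) leaves implicit.

**(9) Def.** An example (a pair, or a form with its competitors) is *informative* if it causes a demotion. The *recurring* pairs of a run are those in the table, for Batch CD, and those presented infinitely often, for the other versions. The data are *sufficient* if every hierarchy that satisfies the recurring pairs generates $L$.

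## 3. Analysis

**(10) Chain Lemma.** Let $H$ be the learner's state after any number of demotions, starting from $H_0$ and using pairs of $L$. Let $G$ be any hierarchy generating $L$. If $C$ lies in stratum $k$ of $H$, then $G$ contains a domination chain

$$C_m\gg\cdots\gg C_1\gg C_0=C$$

that meets each of the strata $0,1,\dots,k$ of $H$.

*Proof.* Walk from $C$ by the following rule. Suppose the walk stands at a constraint $X$ in stratum $j>0$ of $H$. Some pair, with $X$ as a winner mark, sent $X$ there. The loser marks of that pair then had stratum numbers at least $j-1$, by (8b), and they still do, by (8a). Since $G$ satisfies the pair, one of them dominates $X$ in $G$. Step to it.

Every step rises in $G$, so the walk ends, and it can end only in stratum 0 of $H$. No step rises by more than one stratum in $H$, so on its way from stratum $k$ to stratum 0 the walk misses none. ∎

**(11) Cor.** No stratum is ever vacated, and $H$ h-dominates every hierarchy $G$ generating $L$.

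*Proof.* The chain shows that every stratum above an occupied one is occupied. It also has at least $k+1$ members, so $C$ has offset at least $k$ in $G$. ∎

**(12) Thm.** (T&S (23) and (30).) Let $L$ be generated by a total ranking $R$ of $N$ constraints. Run Batch, On-Line or I/O CD from $H_0$ on pairs of $L$, chosen and ordered in any way.

- a. At most $N(N-1)/2$ demotions occur. Hence every call of Core CD halts, and at most $N(N-1)/2$ examples are informative.
- b. $L$ has a unique target $H_L$. The learner is at $H_L$ exactly when no pair of $L$ would be informative.
- c. If the data are sufficient, the learner reaches $H_L$ after at most $N(N-1)/2$ informative examples, and stays there.

*Proof.* (a) Take $G=R$ in (11). The $i$th constraint of $R$ never drops below stratum $i-1$, so it is demoted at most $i-1$ times. The total is at most $0+1+\cdots+(N-1)=N(N-1)/2$.

(b) By (8c), no pair of $L$ would be informative exactly when the learner's hierarchy generates $L$. By (11), that hierarchy is then a target. To see that one exists, give On-Line CD informative pairs for as long as there are any, a process which stops by (a). Two targets h-dominate each other, so they are equal.

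(c) By (a), the learner's hierarchy eventually stops changing. The final hierarchy satisfies every recurring pair, by (8c). It therefore generates $L$, and by (b) it is $H_L$. ∎

Sufficiency is used only in (c). By (a) and (b), the same conclusion holds for any presentation that keeps supplying informative pairs as long as they exist.

## 4. Consequences and Comparisons

### 4.1 Ties

Several optimal candidates for one input must have identical violations. If two of them are compared, all marks cancel and the comparison is discarded, so the theorem covers this case.

Conflicts within a stratum are a separate matter. One might change (3) so that the violations in a stratum are added together, but the theorem would then be false. Let $R$ be $A\gg B$, and take one input with two candidates: *opt* violates only $B$, once, and *sub-opt* violates only $A$, twice. With violations added, $H_0$ already selects *opt* and would be the target, yet CD demotes $B$. Boersma 2009 shows that such pooling also causes trouble for the later, error-driven version of CD.

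### 4.2 Incomplete and Inconsistent Data

The proof of (10) needs only that $G$ satisfy the pairs that have caused demotions. Thus on any table of pairs of $L$, sufficient or not, Batch CD returns the hierarchy that satisfies the table and h-dominates all others that do. For the same reason, if a run from $H_0$ on unreliable data ever vacates a stratum, then no hierarchy satisfies all the pairs seen so far.

### 4.3 Relation to Earlier Proofs

The following table shows what becomes of the intermediate results in T&S.

| Step in T&S | Here |
|---|---|
| (23), (24): existence of the target, needed before the learner is analyzed | A by-product of termination |
| (25): constraints are never promoted | Kept, as (8a) |
| (26): each update preserves h-domination of the target | Replaced by the walk (10), which does not mention the target |
| (27)–(29): the h-distance, its decrease and its initial size | Dropped, since the bound is read off $R$ |

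The walk also settles a point that the invariant T&S (26) leaves open. Suppose the target is $A\gg D\gg C\gg B$. The hierarchy $\{A,D\}\gg\{B\}\gg\{C\}$ h-dominates it. A pair with loser mark $C$ and winner mark $B$ vacates stratum 1, and if that gap is closed, the sum of the offsets is unchanged. A distance argument must therefore either count empty strata or exclude such states. Corollary (11) excludes them with no extra work.

Several ingredients are borrowed. Besides the picture of domination chains in T&S, the count against a total ranking in (12a) is the one found in Magri 2012. For the numerical bound alone, that argument is about as short as the present one. The saving claimed here is for the full theorem, where the target and the limit now need no analysis of their own. Magri (ROA-1172) reviews in detail what Tesar & Smolensky's analysis yields independently of the order of the data. My comparison with these later treatments concerns their strategy, and is not a line-by-line one. Eisner 2000 gives a short correctness proof for a different algorithm, Recursive Constraint Demotion, by viewing it as a topological sort.

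Two devices are standard elsewhere. Obtaining an extremal solution as the end point of a monotone process is familiar from fixed-point iteration (see Apt 1999). Tracing each value back to the update that produced it resembles the use of predecessor pointers in shortest-path algorithms. Here an update points to a set of loser marks, and each correct hierarchy chooses its own member of that set. This is what lets one walk compare the learner with every correct hierarchy.

## Appendix. Stratified Hierarchies and Their Total Refinements

A *total refinement* of $G$ is a total ranking that preserves every domination in $G$. The following standard fact confirms that (3) has its intended meaning. It is not used in §3.

**(13) Prop.** $G$ satisfies every pair of $L$ if and only if every total refinement of $G$ has the same optimal candidates as $R$.

*Proof.* A total ranking prefers *opt* to *sub-opt* exactly when it satisfies their pair. Both conditions say that the highest constraint distinguishing the two candidates is a loser mark.

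If $G$ satisfies every pair, so does each total refinement. The refinement then prefers each $R$-optimal candidate to each competitor that is not $R$-optimal. The $R$-optimal candidates for one input have identical violations, so the optimal candidates are unchanged.

If $G$ fails a pair, some winner mark is at least as high as every loser mark. A refinement that puts this winner mark first within its stratum prefers *sub-opt*, so *opt* is no longer optimal. ∎

## References

Apt, K. R. 1999. The essence of constraint propagation. *Theoretical Computer Science* 221, 179–210.

Boersma, P. 2009. Some correct error-driven versions of the Constraint Demotion algorithm. *Linguistic Inquiry* 40, 667–686.

Eisner, J. 2000. Easy and hard constraint ranking in Optimality Theory: Algorithms and complexity. *Finite-State Phonology: Proceedings of the 5th SIGPHON Workshop*, 22–33. arXiv:cs/0102019.

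Magri, G. 2012. Convergence of error-driven ranking algorithms. *Phonology* 29, 213–269.

Magri, G. Tools for the robust analysis of error-driven ranking algorithms and their implications for modeling the child acquisition of phonotactics. Rutgers Optimality Archive, ROA-1172.

Prince, A. & P. Smolensky. 1993. *Optimality Theory: Constraint Interaction in Generative Grammar.* Technical report, Rutgers University and University of Colorado at Boulder.

Tesar, B. & P. Smolensky. 1993. The learnability of Optimality Theory: An algorithm and some basic complexity results. University of Colorado at Boulder. ROA-2.

Tesar, B. & P. Smolensky. 1998. Learnability in Optimality Theory. *Linguistic Inquiry* 29, 229–268.
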